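# Distributed Online Learning of Deep Graph Neural Networks without Convexity or Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph neural network (GNN) is retrained on the network that executes it, each node updates its own copy of the parameters. These copies differ, and every node builds on features computed by its neighbors, so the network may execute a model that no node has learned. Existing guarantees either freeze the nonlinear layers or stop at stationarity on a fixed connected graph. This paper shows that all layers can be retrained with a global guarantee. For a wide and deep GNN with $p$ parameters, we give a distributed procedure whose regret per node against the best shared parameters is $O(\sqrt{pT})$ after $T$ steps. The bound holds on every sequence of graphs, connected or not, and does not depend on the number $N$ of nodes. Since this procedure exchanges loss functions and calls a global minimizer, we also give two reductions that decentralize any online learner by copying its state instead of averaging it. The first preserves sublinear regret on arbitrary graph sequences, uniformly in $N$. The second retains the $\sqrt T$ rate up to logarithms when links recur, with $O(\log T)$ samples received per node and step. Finally, we show that the minimax regret is of order $\sqrt T$ with a common random seed, $\sqrt T+\min\{T,\log N\}$ with private randomness, and $T$ without randomness.

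## 1. Introduction

Graph neural networks (GNNs) alternate graph filters with pointwise nonlinearities. Each filter needs only exchanges between neighbors, so a team of robots or sensors can evaluate a GNN without a central unit. The graph of such a system changes during operation, and parameters learned offline lose accuracy. One would like the nodes themselves to retrain the model.

Gao, Gama and Ribeiro [1] identified two obstacles: guarantees for online learning usually require convexity, and online algorithms are usually centralized. Their wide and deep GNN (WD-GNN) adds a linear graph filter to a GNN, freezes the GNN, and retrains the filter by distributed gradient descent. They prove a tracking bound for strongly convex losses on connected graphs with recurrent links, with a constant that is exponential in the number of nodes. The nonlinear representation is never adapted.

Retraining the deep part meets a third obstacle. The loss of a node then depends on the parameter copies of its neighbors. Two nodes may each hold an optimal model and still fail together, for instance because they order their hidden features differently. Averaging the two models need not give a good one. The works in [2], [3] develop distributed backpropagation for GNNs. The strongest analysis we know, by Zhang, Ahn and Won [4], proves asymptotic consensus and stationarity for a fixed smooth objective on a fixed connected graph. It does not compare the loss with that of the best model.

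For a single learner, following the perturbed leader [5] gives sublinear regret on nonconvex Lipschitz losses [6], at the rate $\sqrt T$ [7]. Online problems with coupled neighbors are studied in [8], [9] for strongly convex costs that are revealed before the decision. We know of no global guarantee for nonconvex losses that are coupled through a changing graph. This paper provides one. Our contributions are as follows.

**(C1)** *Stability analysis (Section 4):* We bound the effect of unequal parameter copies on the loss, independently of the size and the degrees of the graph.

**(C2)** *Optimal retraining of all layers (Section 5.1):* We obtain regret $O(\sqrt{pT})$ against the globally best parameters. The result needs no convexity, smoothness or connectivity, and its constant does not depend on $N$.

**(C3)** *Decentralizing any learner (Section 5.2):* We give two black-box reductions in which each node performs one step of a given centralized learner per time step. They apply to gradient descent as well as to global methods.

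**(C4)** *Lower bounds (Section 6):* We determine the minimax dependence on $T$ and $N$ with common, private and no randomness.

Several ingredients come from earlier work. Mixing cumulative losses is the nonconvex counterpart of distributed dual averaging [10], and its analysis uses the smoothing view of perturbed leaders [11]. Coordinating choices through a shared seed goes back to [12], [13]. The first reduction draws on the duality of the voter model [14], evolving sets [15] and random-walk optimization [16]. The second uses random hierarchical partitions [17] and interleaved learners [18].

## 2. Wide and Deep Graph Neural Networks with Local Parameters

At time $t$, let $\mathcal G_t$ be an undirected graph on the nodes $1,\dots,N$. Let $S_t\in\mathbb R^{N\times N}$ be a shift operator supported on $\mathcal G_t$ and $X_t\in\mathbb R^{N\times F}$ a graph signal. We write $[X]_i$ for the $i$th row of $X$.

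A WD-GNN has wide taps $A_k$ and deep taps $B_{\ell k}$, for $0\le k\le K$ and $1\le\ell\le L$. We collect them in a vector $\theta\in\mathbb R^p$ with the Euclidean norm. Node $i$ holds its own copy $\theta_i$, with taps $A_k^{(i)}$ and $B_{\ell k}^{(i)}$. Given $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, a shift $S$ and an input $Z_0=X$, the network computes

$$[Z_\ell]_i=\sigma\Big(\sum_{k=0}^K[S^kZ_{\ell-1}]_i\,B^{(i)}_{\ell k}\Big),\qquad \Psi_i(X;S,\boldsymbol\theta)=\alpha_W\sum_{k=0}^K[S^kX]_i\,A_k^{(i)}+\alpha_D[Z_L]_i+\beta .\tag{1}$$

The weights $\alpha_W,\alpha_D,\beta$ are fixed, and $\alpha_W=0$ gives an ordinary GNN. Node $i$ has a loss $J_{i,t}$ on its output. We define

$$c_{i,t}(\boldsymbol\theta)=J_{i,t}\big(\Psi_i(X_t;S_t,\boldsymbol\theta)\big),\qquad f_{i,t}(\theta)=c_{i,t}(\theta,\dots,\theta).\tag{2}$$

The *incurred cost* $c_{i,t}$ is what node $i$ pays. The *local loss* $f_{i,t}$ is what it would pay if all nodes used $\theta$.

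**Assumption 1.** The parameters lie in a compact set $\Theta$ within distance $\rho$ of the offline solution $\theta^\dagger$. On $\Theta$, every layer satisfies $\sum_k\|B_{\ell k}\|_2\le b$. The functions $\sigma$ and $J_{i,t}$ are $1$-Lipschitz, $\sigma(0)=0$, and the rows of $X_t$ have norm at most $1$.

**Assumption 2.** Each $S_t$ is symmetric, and $\sum_j|[S_t]_{ij}|\le1$ for all $i$.

Assumption 2 holds for Metropolis weights and for an adjacency matrix divided by a bound on the degrees. It places no restriction on how the graph changes.

Let $W_t$ have off-diagonal entries $|[S_t]_{ij}|$, with the diagonal chosen so that its rows sum to one. Define

$$r=K(L-1),\qquad Q_t=\frac1{r+1}\sum_{m=0}^rW_t^m .\tag{3}$$

Both $W_t$ and $Q_t$ are symmetric and stochastic. Multiplication by $Q_t$ takes $r$ exchanges between neighbors.

## 3. Online Learning

**Online phase.** Node $i$ enters step $t$ with parameters $\theta_{i,t}\in\Theta$. The graph and the signal then appear, and the network executes (1). Afterwards node $i$ obtains $f_{i,t}$, communicates over $\mathcal G_t$, and selects $\theta_{i,t+1}$. The sequence of graphs, signals and losses is arbitrary but fixed in advance. Unless stated otherwise, the nodes share a random seed, which can be installed together with $\theta^\dagger$.

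We compare the incurred cost with that of the best sequence of shared parameters of path length at most $P$:

$$\operatorname{Reg}_T(P)=\frac1N\,\mathbb E\sum_{t=1}^T\sum_{i=1}^Nc_{i,t}(\boldsymbol\theta_t)-\min_{\substack{u_1,\dots,u_T\in\Theta\\ \sum_t\|u_{t+1}-u_t\|\le P}}\frac1N\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(u_t).\tag{4}$$

We write $\operatorname{Reg}_T=\operatorname{Reg}_T(0)$. Deep models have many equivalent minimizers, so we measure loss rather than distance to a minimizer. Criterion (4) also differs from evaluating each copy on the losses of all nodes, for which dependence on connectivity is unavoidable [19].

**Remark 1.** As in [1], a node has access to its local loss as a function of the parameters. This function is described by $J_{i,t}$ and the data within $KL$ hops, which we call a *sample*. Samples are collected after the output is produced, and Corollary 2 needs them on only a vanishing fraction of the steps. Gathering the neighborhood before every output and evaluating the GNN privately would remove the coupling, but it would give up the fixed-size feature messages of (1).

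**Loss mixing.** In the first procedure, nodes average their cumulative losses and minimize them under a common perturbation. Ties are broken lexicographically.

> **Algorithm 1.** Draw a common $z\sim\mathcal N(0,\eta^2I_p)$ and set $\Gamma_{i,1}=0$. At step $t$, node $i$:
> 1. deploys $\theta_{i,t}\in\arg\min_{\theta\in\Theta}\{\Gamma_{i,t}(\theta)-\langle z,\theta\rangle\}$;
> 2. sets $\Gamma_{i,t+1}=\sum_j[Q_t]_{ij}\Gamma_{j,t}+f_{i,t}$.

Step 1 is an empirical risk minimization over weighted samples, as in the offline phase. Solving it globally can be expensive, and the messages of step 2 can be long. The next two procedures address these costs.

**Oriented copying.** A *base learner* consists of an initial state, which may contain a random seed, a deterministic update $s\mapsto U(s,f)$, and a readout $\theta(s)\in\Theta$. For gradient descent, the state is the parameter vector.

> **Algorithm 2.** All nodes start from the same state. At step $t$, node $i$:
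> 1. deploys $\theta_{i,t}=\theta(s_{i,t})$ and computes $s^+_{i,t}=U(s_{i,t},f_{i,t})$;
> 2. reads a fresh common vector $g_t\sim\mathcal N(0,I_p)$ and independently draws a node $j$ with probability $[W_t]_{ij}$;
> 3. sets $s_{i,t+1}=s^+_{j,t}$ if $\langle g_t,\theta_{j,t}-\theta_{i,t}\rangle>0$, and $s_{i,t+1}=s^+_{i,t}$ if this number is negative. A tie is settled by a fair coin.

For each node, the decision to copy is a fair coin flip, so no data are favored. Across the network, however, all copies move the parameters in the same direction. This correlation is what forces neighbors to agree.

**Hierarchical copying.** Agreement can be reached faster when links recur, as they do in [1].

**Assumption 3.** A graph $\mathcal G$, known offline, contains every $\mathcal G_t$. Each of its edges is present at least once in any $C_d$ consecutive steps.

For $T\ge2$, let $H=\lceil\log_2T\rceil$ and $\Lambda=1+\ln(2NT)$. The offline phase draws nested partitions $\mathcal P_0,\dots,\mathcal P_H$ of $\mathcal G$ from Lemma 3. The clusters of $\mathcal P_k$ have radius at most $2^k$, and each edge is cut by $\mathcal P_k$ with probability at most $2\Lambda/2^k$.

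Each node keeps $H+1$ states, called *tracks* $0,\dots,H$. For each level $k=1,\dots,H$, divide time into consecutive blocks of $\tau_k=2^{k+1}C_d$ steps, numbered from zero. Block $n$ is *reserved* for track $n\bmod(H+1)$. A reserved block is *maximal* if no longer block reserved for the same track contains it. Each step $t$ lies in only $H$ blocks, so some track has no reservation at $t$. Let $a(t)$ be the smallest such track.

> **Algorithm 3.** All tracks at all nodes start from the same state.
> 1. At step $t$, node $i$ deploys the readout of track $a(t)$ and updates that track with $f_{i,t}$.
> 2. During each maximal level-$k$ block of a track, every cluster of $\mathcal P_k$ picks a fresh uniformly random member. That member's state on this track is sent along a shortest-path tree of the cluster, and all members adopt it when the block ends.

We call step 2 a *merge*. It finishes within the block, since it takes at most $2^{k+1}$ hops of at most $C_d$ steps each. Merges that would end after time $T$ are omitted.

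## 4. Stability Analysis

The analysis in [1] concerns perturbations of the graph. Here we need stability to perturbations of the parameters that vary from node to node. Define the *disagreement*

$$D_t(\boldsymbol\theta)=\frac1N\sum_{i,j}[W_t]_{ij}\|\theta_i-\theta_j\|.$$

**Theorem 1.** *Under Assumptions 1–2, let $\lambda=(r+1)\sqrt{K+1}\,\big(|\alpha_W|+|\alpha_D|Lb^{L-1}\big)$. For all $\boldsymbol\theta\in\Theta^N$ and $u\in\Theta$,*

$$|c_{i,t}(\boldsymbol\theta)-f_{i,t}(u)|\le\lambda\sum_j[Q_t]_{ij}\|\theta_j-u\|.\tag{5}$$

*In particular, $f_{i,t}$ is $\lambda$-Lipschitz, and*

$$\frac1N\sum_i|c_{i,t}(\boldsymbol\theta)-f_{i,t}(\theta_i)|\le\frac{\lambda r}2D_t(\boldsymbol\theta).\tag{6}$$

*Proof.* See Appendix A. ∎

Theorem 1 shows that network-wide consensus is more than the architecture needs. It suffices that the copies agree on average across the links currently in use. The upper bounds below use the architecture only through (5), so they apply to any networked model with this property.

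## 5. Convergence Analysis

Let $w=\mathbb E\max_{\theta\in\Theta}\langle g,\theta\rangle$, with $g\sim\mathcal N(0,I_p)$, be the Gaussian width of $\Theta$. It satisfies $w\le\rho\sqrt p$.

### 5.1 Convergence of loss mixing

**Theorem 2.** *Under Assumptions 1–2, Algorithm 1 with $\eta=\lambda\sqrt{\pi T/2}$ satisfies*

$$\operatorname{Reg}_T\le\lambda w\sqrt{2\pi T}\le\lambda\rho\sqrt{2\pi pT}\tag{7}$$

*for every $N$ and every sequence of graphs. A variant that uses only private randomness satisfies the same bound with the additional term $4\lambda\rho\ln N$.*

*Proof.* See Appendix B. ∎

Theorem 2 says that the network approaches the average loss of the best fully retrained nonlinear model. The bound is the same for one node as for any number of nodes, although the copies need not reach consensus. The reason is that averaging two functions raises the average of their minima unless they share a minimizer. Under the common perturbation, this increase pays for the disagreement, up to an expected remainder of order $1/\eta$ per step.

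**Remark 2.** Restarting every $T_0$ steps, and comparing with the first comparator of each epoch, gives

$$\operatorname{Reg}_T(P)\le\lceil T/T_0\rceil\lambda w\sqrt{2\pi T_0}+\lambda T_0P .$$

If the optimal parameters drift by at most $C_B\le w$ per step, as in [1], the long-run excess loss is therefore $O(\lambda(w^2C_B)^{1/3})$.

**Remark 3.** If $z$ is redrawn at every step, (7) also bounds the expected regret when the data at time $t$ depend on earlier decisions. This is the case in a robot swarm, where the controller shapes the future graphs. The comparator is then evaluated on the realized data.

### 5.2 Convergence of copying

**Definition 1.** Fix $P\ge0$. A base learner is an *$(R,\nu)$-learner* if, on every fixed sequence $f_1,\dots,f_n$ of $n\le T$ local losses, its readouts satisfy $\mathbb E\|\theta_{m+1}-\theta_m\|\le\nu$ for all $m\le n$, and

$$\mathbb E\sum_{m=1}^nf_m(\theta_m)\le\sum_{m=1}^nf_m(u_m)+R$$

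for all comparators of path length at most $P$.

**Theorem 3.** *Under Assumptions 1–2, run Algorithm 2 with an $(R,\nu)$-learner. Let $I_t$ be a random walk with uniform $I_1$ and transition matrices $(I+W_t)/2$, independent of the learner's seed. Let $\hat\theta_t$ be the readouts of a single learner that is fed the losses $f_{I_t,t}$. Then*

$$\Big|\frac1N\mathbb E\sum_{t,i}c_{i,t}(\boldsymbol\theta_t)-\mathbb E\sum_tf_{I_t,t}(\hat\theta_t)\Big|\le E_T:=\lambda r\sqrt{\pi p\rho T\,(\rho/2+\nu T)}.\tag{8}$$

*Consequently, $\operatorname{Reg}_T(P)\le R+E_T$.*

*Proof.* See Appendix C. ∎

Inequality (8) does not use the regret bound $R$. It thus applies to gradient descent on all layers with steps of length at most $\nu$, with one parameter vector per message. Whatever loss that method attains on a single machine fed by the walk, the network attains up to $O(\sqrt\nu+T^{-1/2})$ per step, uniformly in $N$. With recurrent links, the overhead becomes linear in $\nu$.

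**Theorem 4.** *Under Assumptions 1–3, Algorithm 3 with an $(R,\nu)$-learner satisfies*

$$\operatorname{Reg}_T(P)\le(H+1)R+\lambda r\Lambda\,\big(8H^2C_d\,\nu T+2\rho\big).\tag{9}$$

*Each node performs one update per step and receives at most $T/(2C_d)$ states in total.*

*Proof.* See Appendix D. ∎

Bound (9) involves neither the diameter nor the spectral gap of the graph. The two reductions have the following consequences.

**Corollary 1.** *Under Assumptions 1–3 and $r\ge1$, Algorithm 3 with a perturbed leader as base learner attains*

$$\operatorname{Reg}_T=O\Big(\lambda\rho\sqrt{p\,r\,C_d\,\Lambda H^3\,T}+\lambda\rho r\Lambda\Big).$$

*Each node solves one minimization per step and receives at most $\lceil\log_2T\rceil$ samples per step on average.*

**Corollary 2.** *Under Assumptions 1–2, suppose that some centralized learner has regret at most $C\sqrt n$ on every sequence of $n\le T$ local losses, with no restriction on its movement. Then there is a distributed algorithm with*

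$$\operatorname{Reg}_T\le\big(C+3\lambda r\rho\sqrt p\big)\,T^{3/4}$$

*on every graph sequence. Each node collects a sample and updates the learner on only $\sqrt T$ steps in expectation.*

*Proof.* See Appendix E. ∎

Corollary 2 shows that decentralization creates no computational barrier. Any class of WD-GNN losses that one machine can learn online in polynomial time at the rate $\sqrt n$ can be learned in polynomial time by the nodes of an arbitrarily changing network.

## 6. Lower Bounds

Consider a WD-GNN with two input features, two output features, $L=2$, $K=1$, one hidden feature and the ReLU nonlinearity. Set $\alpha_W=\alpha_D=1$, $\beta=0$ and $B_{11}=0$, and let all other tap entries range over $[-1,1]$.

**Theorem 5.** *Let $N\ge2$ be a power of two. For every algorithm that follows the protocol of Section 3, with unlimited computation and message length, there is a sequence satisfying Assumptions 1–2, with linear losses $J_{i,t}$, on which:*

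1. *$\operatorname{Reg}_T\ge\sqrt T/6$, even with common randomness;*
2. *$\operatorname{Reg}_T\ge\min\{T,\log_2N\}/16$, if the nodes have only private randomness;*
3. *$\operatorname{Reg}_T\ge T/16$, if the algorithm is deterministic.*

*The sequence may differ between the three statements.*

*Proof.* See Appendix F. ∎

For this architecture, $\lambda$, $\rho$ and $p$ are absolute constants, and (5) gives $\operatorname{Reg}_T\le2\lambda\rho T$ for every algorithm. Theorems 2 and 5 therefore determine the minimax regret:

| Randomness | Common | Private | None |
|---|---|---|---|
| Minimax regret | $\Theta(\sqrt T)$ | $\Theta(\sqrt T+\min\{T,\log N\})$ | $\Theta(T)$ |

Statement 3 adapts the classical argument of Cover [20]. It shows that the deterministic recursion of [1] cannot have sublinear worst-case regret once it is extended to the deep part. Statement 2 is specific to networks: the nodes must be unpredictable and agree with each other at the same time. Related limits on coordination appear in [21], [22].

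## 7. Conclusions

We showed that the deep part of a WD-GNN can be retrained online by the nodes that execute it, with a guarantee against the globally best parameters. Mixing losses under a common perturbation attains the optimal dependence on the horizon on every graph sequence, uniformly in the size of the network. Copying states transfers the guarantees of any centralized learner to the network.

The reductions do not make nonconvex optimization easier, since their local cost is that of the base learner. It remains open whether short messages suffice for the rate $\sqrt T$ on graph sequences whose links do not recur.

## Appendix A. Proof of Theorem 1

We drop the time index. Since $|S|\le W$ entrywise, we have $|S^k|\le W^k$. Induction on (1) then gives $\|[Z_\ell]_i\|\le b^\ell$.

Let $Y_\ell$ be the features obtained when all nodes use $u$, whose deep taps we denote by $B_{\ell k}$. Define vectors $e_\ell$ and $d$ by $e_\ell(i)=\|[Z_\ell-Y_\ell]_i\|$ and $d(i)=\|\theta_i-u\|$.

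**The deep part.** The arguments of $\sigma$ at node $i$ differ by

$$\sum_k[S^kZ_{\ell-1}]_i\big(B_{\ell k}^{(i)}-B_{\ell k}\big)+\sum_k[S^k(Z_{\ell-1}-Y_{\ell-1})]_i\,B_{\ell k}.$$

By the Cauchy–Schwarz inequality, $\sum_k\|B_{\ell k}^{(i)}-B_{\ell k}\|_2\le\sqrt{K+1}\,d(i)$. Hence, entrywise,

$$e_\ell\le\sqrt{K+1}\,b^{\ell-1}d+G_\ell e_{\ell-1},\qquad G_\ell=\sum_k\|B_{\ell k}\|_2W^k,\qquad e_0=0 .$$

For $\ell\ge1$, the product $G_L\cdots G_{\ell+1}$ is a polynomial in $W$ of degree at most $r$, with coefficients in $[0,b^{L-\ell}]$. It is therefore at most $b^{L-\ell}(r+1)Q$ entrywise. Unrolling the recursion gives

$$e_L\le(r+1)\sqrt{K+1}\,Lb^{L-1}\,Qd .$$

**The wide part.** The wide outputs at node $i$ differ by at most $\sqrt{K+1}\,d(i)$, and $d\le(r+1)Qd$. Adding the two parts and using that $J_i$ is $1$-Lipschitz proves (5). Taking all $\theta_j$ equal shows that $f_i$ is $\lambda$-Lipschitz.

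**The average.** A walk with transition matrix $W$ and uniform start is uniform at every step. The triangle inequality along this walk gives

$$\frac1N\sum_{i,j}[W^m]_{ij}\|\theta_i-\theta_j\|\le mD(\boldsymbol\theta).$$

Apply (5) with $u=\theta_i$ and average over $i$. The mean of $m$ over $0,\dots,r$ is $r/2$, which proves (6). ∎

## Appendix B. Proof of Theorem 2

For a continuous function $\Gamma$ on $\Theta$, define

$$v_z(\Gamma)=\min_{\theta\in\Theta}\{\Gamma(\theta)-\langle z,\theta\rangle\},\qquad V(\Gamma)=\mathbb E_z\,v_z(\Gamma).$$

Let $\Delta_{j,t}(u)=\Gamma_{j,t}(u)-\langle z,u\rangle-v_z(\Gamma_{j,t})$. Note that the functions $\Gamma_{j,t}$ do not depend on $z$.

**One step.** Fix $i$ and $t$, and let $u$ attain $v_z(\Gamma_{i,t+1})$. The rows of $Q_t$ sum to one, so

$$v_z(\Gamma_{i,t+1})=f_{i,t}(u)+\sum_j[Q_t]_{ij}\big(v_z(\Gamma_{j,t})+\Delta_{j,t}(u)\big).$$

Solving for $f_{i,t}(u)$ and substituting into (5) yields

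$$c_{i,t}(\boldsymbol\theta_t)\le v_z(\Gamma_{i,t+1})-\sum_j[Q_t]_{ij}v_z(\Gamma_{j,t})+\sum_j[Q_t]_{ij}\big(\lambda\|\theta_{j,t}-u\|-\Delta_{j,t}(u)\big).$$

We bound each term of the last sum by its maximum over $u\in\Theta$ and apply Lemma 1:

$$\mathbb E_z\,c_{i,t}(\boldsymbol\theta_t)\le V(\Gamma_{i,t+1})-\sum_j[Q_t]_{ij}V(\Gamma_{j,t})+\frac{\pi\lambda^2w}{2\eta}.\tag{10}$$

**Summation.** The columns of $Q_t$ also sum to one. Hence (10) telescopes when it is averaged over $i$ and summed over $t$. For the same reason, $\sum_i\Gamma_{i,T+1}=\sum_{t,i}f_{i,t}$.

We have $V(0)=-\eta w$. Since $\mathbb Ez=0$, we also have $V(\Gamma)\le\Gamma(u)$ for every fixed $u\in\Theta$. Therefore

$$\operatorname{Reg}_T\le\eta w+\frac{\pi\lambda^2wT}{2\eta},\tag{11}$$

and the stated value of $\eta$ gives (7).

If $z$ is redrawn at each step, (10) holds conditionally on the earlier draws and the data up to time $t$. The summation is valid for every realization of the data. This proves Remark 3.

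**Private randomness.** Each node draws its own Gaussian vector and an independent uniform label in $[0,1]$. During the $r$ exchanges of each step, nodes forward the pair with the smallest label they have seen, along the links of positive weight. Each node uses the vector of that pair in place of $z$.

Node $i$ thus uses the vector with the smallest label in a deterministic set $\mathcal C_{i,t}$, where

$$\mathcal C_{i,1}=\{i\},\qquad \mathcal C_{i,t+1}=\bigcup_{j:[Q_t]_{ij}>0}\mathcal C_{j,t}.$$

This vector has law $\mathcal N(0,\eta^2I_p)$, and we repeat the derivation of (10) with it. The parameter deployed by node $j$ equals its minimizer for this vector if the two nodes use the same pair. Otherwise the two differ by at most $2\rho$. So (10) acquires the additional term $2\lambda\rho\sum_j[Q_t]_{ij}q_{ij,t}$, where $q_{ij,t}$ is the probability that the pairs differ.

Suppose $[Q_t]_{ij}>0$, and let $\mathcal C=\mathcal C_{i,t}\cup\mathcal C_{j,t}$. This set is contained in both $\mathcal C_{i,t+1}$ and $\mathcal C_{j,t+1}$. The pairs differ exactly when the smallest label of $\mathcal C$ lies outside one of the two sets. Using $1-x\le\ln(1/x)$, we get

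$$q_{ij,t}=\Big(1-\frac{|\mathcal C_{i,t}|}{|\mathcal C|}\Big)+\Big(1-\frac{|\mathcal C_{j,t}|}{|\mathcal C|}\Big)\le\ln\frac{|\mathcal C_{i,t+1}|}{|\mathcal C_{i,t}|}+\ln\frac{|\mathcal C_{j,t+1}|}{|\mathcal C_{j,t}|}.$$

It follows that $\frac1N\sum_{t,i,j}[Q_t]_{ij}q_{ij,t}\le2\ln N$, which completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $\kappa_t(i)$ be the node whose updated state is taken by node $i$ at step $t$. Let $\mathcal H_t$ be the history before the random draws of that step. By the symmetry of $g_t$ and the rule for ties,

$$\Pr[\kappa_t(i)=j\mid\mathcal H_t]=\tfrac12[I+W_t]_{ij}.\tag{12}$$

**The local losses.** By (12), Lemma 2 applies. It gives

$$\frac1N\sum_i\mathbb Ef_{i,t}(\theta_{i,t})=\mathbb Ef_{I_t,t}(\hat\theta_t),\qquad \frac1N\sum_i\mathbb E\|\theta(s^+_{i,t})-\theta_{i,t}\|\le\nu .\tag{13}$$

**The disagreement.** Define

$$m_t=\frac1N\sum_i\theta_{i,t}-\theta^\dagger,\qquad \xi_t=\frac1N\sum_i\big(\theta_{\kappa_t(i),t}-\theta_{i,t}\big),\qquad \zeta_t=m_{t+1}-m_t-\xi_t .$$

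The matrix in (12) is doubly stochastic, so $\mathbb E[\xi_t\mid\mathcal H_t]=0$. Moreover,

$$\zeta_t=\frac1N\sum_i\big(\theta(s^+_{\kappa_t(i),t})-\theta_{\kappa_t(i),t}\big),$$

so (12) and (13) give $\mathbb E\|\zeta_t\|\le\nu$.

Both $m_t+\xi_t$ and $m_{t+1}$ are averages of points of $\Theta-\theta^\dagger$, and so have norm at most $\rho$. Their squared norms therefore differ by at most $2\rho\|\zeta_t\|$. Hence

$$\mathbb E\|m_t\|^2+\mathbb E\|\xi_t\|^2=\mathbb E\|m_t+\xi_t\|^2\le\mathbb E\|m_{t+1}\|^2+2\rho\nu .$$

Summing over $t$ gives

$$\sum_{t=1}^T\mathbb E\|\xi_t\|^2\le\rho^2+2\rho\nu T.\tag{14}$$

On the other hand, the copying rule implies

$$\mathbb E[\langle g_t,\xi_t\rangle\mid\mathcal H_t]=\frac1N\sum_{i,j}[W_t]_{ij}\,\mathbb E_{g_t}\langle g_t,\theta_{j,t}-\theta_{i,t}\rangle_+=\frac{D_t(\boldsymbol\theta_t)}{\sqrt{2\pi}} .$$

Since $\mathbb E\|g_t\|^2=p$, the Cauchy–Schwarz inequality gives $(\mathbb ED_t(\boldsymbol\theta_t))^2\le2\pi p\,\mathbb E\|\xi_t\|^2$. Applying it once more over $t$ and using (14), we obtain

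$$\sum_{t=1}^T\mathbb ED_t(\boldsymbol\theta_t)\le\sqrt{2\pi pT(\rho^2+2\rho\nu T)} .$$

Together with (6) and (13), this proves (8). The regret bound follows from (15) in Lemma 2. ∎

## Appendix D. Proof of Theorem 4

**The local losses.** Condition on the partitions and fix a track. Any two blocks are nested or disjoint, so the maximal blocks of the track are disjoint. The track is not updated inside them.

A level-$k$ merge therefore acts as an instantaneous copy operation. Its matrix has entry $1/|\mathcal C|$ for two nodes in the same cluster $\mathcal C\in\mathcal P_k$, and zero otherwise. This matrix is symmetric and stochastic, so Lemma 2 applies to the steps at which the track is deployed. Summing (15) over the $H+1$ tracks gives

$$\frac1N\,\mathbb E\sum_{t,i}\big(f_{i,t}(\theta_{i,t})-f_{i,t}(u_t)\big)\le(H+1)R .$$

**The disagreement.** Condition also on the members picked in all merges. Every state is now the state of the base learner after a fixed list of losses, and all states use the same seed.

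Fix $t$ and $k\ge1$, and suppose that $i$ and $j$ lie in one cluster of $\mathcal P_k$. Let $t_0$ be the end of the last merge of level at least $k$ on track $a(t)$ before step $t$. Set $t_0=0$ if there is none.

We claim that $t-t_0\le H\tau_k$. Let $n$ be the number of the level-$k$ block that contains $t$. If $n<H$, then $t\le H\tau_k$. Otherwise one of the blocks $n-H,\dots,n-1$ is reserved for $a(t)$, because block $n$ is not. The maximal block of this track that contains it has level at least $k$. That block ends before $t$, since the track has no reservation at $t$. This proves the claim.

At time $t_0$, all members of the cluster have the same list on this track. Later merges before $t$ have level below $k$ and stay inside the cluster. The lists of $i$ and $j$ at step $t$ thus extend a common list by at most $H\tau_k$ losses each. By Definition 1, the conditional expectation of $\|\theta_{i,t}-\theta_{j,t}\|$ is at most $2\nu H\tau_k$.

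Now let $\{i,j\}$ be an edge of $\mathcal G$. By Lemma 3, the first level at which its endpoints share a cluster equals $k$ with probability at most $2\Lambda/2^{k-1}$. There is no such level with probability at most $2\Lambda/2^H\le2\Lambda/T$. Therefore

$$\mathbb E\|\theta_{i,t}-\theta_{j,t}\|\le\sum_{k=1}^H\frac{2\Lambda}{2^{k-1}}\,2\nu H\,2^{k+1}C_d+\frac{4\rho\Lambda}T=16\Lambda H^2C_d\,\nu+\frac{4\rho\Lambda}T .$$

The same bound holds for $\mathbb ED_t(\boldsymbol\theta_t)$, and (6) gives (9).

Finally, a node receives at most one state per merge. The number of merges is at most $\sum_{k\ge1}T/\tau_k=T/(2C_d)$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

**Corollary 1.** The base learner stores $z\sim\mathcal N(0,\eta^2I_p)$ and its list of losses. Its readout minimizes their sum minus $\langle z,\cdot\rangle$. The proof of (11) with $N=1$ uses only that the losses are $\lambda$-Lipschitz, so we may take $R$ equal to the right side of (11).

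Let $\Delta$ be the gap function of Lemma 1 before the loss $f_m$ is added. The optimality of $\theta_{m+1}$ gives

$$\Delta(\theta_{m+1})\le f_m(\theta_m)-f_m(\theta_{m+1})\le\lambda\|\theta_{m+1}-\theta_m\| .$$

Hence $\lambda\|\theta_{m+1}-\theta_m\|\le2\lambda\|\theta_{m+1}-\theta_m\|-\Delta(\theta_{m+1})$. Lemma 1, with $2\lambda$ in place of $\lambda$, shows that we may take $\nu=2\pi\lambda w/\eta$. Substituting $\eta=\lambda\sqrt{r\Lambda HC_dT}$ into (9) gives the regret bound.

In a level-$k$ merge, the members of a cluster already share the list from the previous merge of level at least $k$ on that track, or the empty list if there was none. Only later entries need to be sent, one for each step at which the track has since been deployed. For fixed $k$, these sets of steps are disjoint across merges and tracks. Each node thus receives at most $T$ samples per level, and at most $HT$ in total. ∎

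**Corollary 2.** Add to the seed independent Bernoulli variables $\chi_m$ of mean $\epsilon=T^{-1/2}$. Pass the $m$th loss to the given learner only if $\chi_m=1$. The resulting learner has $\nu\le2\rho\epsilon$.

Since $\chi_m$ is independent of $\theta_m$,

$$\mathbb E\sum_m\big(f_m(\theta_m)-f_m(u)\big)=\frac1\epsilon\,\mathbb E\sum_m\chi_m\big(f_m(\theta_m)-f_m(u)\big)\le\frac C\epsilon\,\mathbb E\sqrt{\textstyle\sum_m\chi_m}\le CT^{3/4}.$$

The first inequality follows by conditioning on the variables $\chi_m$, and the second is Jensen's inequality. Finally, $E_T\le\lambda r\rho\sqrt{\pi pT(1/2+2\sqrt T)}\le3\lambda r\rho\sqrt p\,T^{3/4}$. Theorem 3 completes the proof. ∎

## Appendix F. Proof of Theorem 5

At each step, $S_t$ is the adjacency matrix of a perfect matching. In each pair, designate a sender $j$ and a receiver $i$, and choose signs $\delta,\varepsilon\in\{\pm1\}$. Set

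$$[X_t]_j=\tfrac\varepsilon2(1,\delta),\qquad [X_t]_i=0,\qquad J_{j,t}=0,\qquad J_{i,t}(y)=-\tfrac\delta2(y_1-y_2).$$

The hidden feature of the receiver is zero, and that of the sender is $h_j=\sigma([X_t]_jB_{10}^{(j)})\ge0$. Let $\gamma_i=\sigma(B_{21}^{(i)})(1,-1)^{\mathsf T}$. Then

$$c_{i,t}=-\frac\delta2\,\gamma_ih_j-\frac{\delta\varepsilon}4\,(1,\delta)A_1^{(i)}(1,-1)^{\mathsf T}.$$

**The comparators.** For signs $\delta',\varepsilon'$, take $B_{10}=\varepsilon'(1,\delta')^{\mathsf T}$, $B_{21}=(\delta',-\delta')$, and all other taps zero. This model has cost $-1/2$ on a pair with $(\delta,\varepsilon)=(\delta',\varepsilon')$ and cost $0$ on every other pair.

Over $n$ steps there are $nN/2$ pairs, and one of the four models matches at least a quarter of them. Its total cost per node is at most $-n/16$.

**Independent copies.** Suppose that $\theta_{i,t}$ and $\theta_{j,t}$ are independent. Their laws depend only on the data before step $t$, so we may choose the signs from these laws.

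Choose $\delta$ such that $\delta\,\mathbb E\gamma_i\le0$. Since $\mathbb E[\gamma_ih_j]=\mathbb E\gamma_i\,\mathbb Eh_j$ and $h_j\ge0$, the first term of $c_{i,t}$ has nonnegative mean for both values of $\varepsilon$. Then choose $\varepsilon$ such that the second term has nonnegative mean.

If matched copies are independent during the first $n$ steps, this constructs inductively a fixed sequence with regret at least $n/16$. All later losses are set to zero.

For a deterministic algorithm, independence is trivial and $n=T$. This proves statement 3.

For private randomness, label the nodes by binary strings. At step $t\le\log_2N$, match the nodes that differ only in bit $t$. Then $\theta_{i,t}$ depends only on the randomness of nodes that agree with $i$ in all bits from $t$ onward. These sets of nodes are disjoint for a matched pair, so we may take $n=\min\{T,\log_2N\}$. This proves statement 2.

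**Common randomness.** Fix $\delta=\varepsilon=1$, and multiply all losses at step $t$ by an independent uniform sign $\omega_t$. Every algorithm then has expected cost zero.

The two models with $B_{10}=(1,1)^{\mathsf T}$, $B_{21}=\pm(1,-1)$ and all other taps zero have total cost $\mp\frac14\sum_t\omega_t$ per node. By the Khintchine inequality, $\mathbb E|\sum_t\omega_t|\ge\sqrt{T/2}$. Some sequence of signs therefore gives regret at least $\frac14\sqrt{T/2}\ge\sqrt T/6$. ∎

## Appendix G. Auxiliary Lemmas

**Lemma 1.** *Let $\Gamma$ be continuous on $\Theta$ and let $z\sim\mathcal N(0,\eta^2I_p)$. Let $\theta_z$ attain $v_z(\Gamma)$, and let $\Delta(u)=\Gamma(u)-\langle z,u\rangle-v_z(\Gamma)$. For every $\lambda>0$,*

$$\mathbb E\max_{u\in\Theta}\big\{\lambda\|u-\theta_z\|-\Delta(u)\big\}\le\frac{\pi\lambda^2w}{2\eta}.$$

*Proof.* Let $\phi(y)=\max_{\theta\in\Theta}\{\langle y,\theta\rangle-\Gamma(\theta)\}$ and $a=\lambda\sqrt{\pi/2}$. Let $g$ be a standard Gaussian vector independent of $z$. Fix $z$ and $u$. Restricting the maximum to the two points $\theta_z$ and $u$ gives

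$$\phi(z+ag)\ge\phi(z)+a\langle g,\theta_z\rangle+\big(a\langle g,u-\theta_z\rangle-\Delta(u)\big)_+ .$$

We use $(x-\Delta)_+\ge(x-\Delta)\mathbf 1\{x>0\}$ and $\Delta(u)\ge0$, and take the expectation over $g$:

$$\mathbb E_g\,\phi(z+ag)-\phi(z)\ge\frac{a\|u-\theta_z\|}{\sqrt{2\pi}}-\frac{\Delta(u)}2=\frac12\big(\lambda\|u-\theta_z\|-\Delta(u)\big).$$

The left side does not depend on $u$, so we may maximize over $u$.

The vector $z+ag$ has the law of $\eta'g$, where $\eta'=\sqrt{\eta^2+a^2}\le\eta+a^2/(2\eta)$. Moreover,

$$\phi(\eta'g)-\phi(\eta g)\le(\eta'-\eta)\max_{\theta\in\Theta}\langle g,\theta\rangle .$$

The expectation in the lemma is thus at most $2(\eta'-\eta)w\le a^2w/\eta$, as claimed. ∎

**Lemma 2.** *Let $N$ copies of an $(R,\nu)$-learner start from the same state and follow a fixed schedule of two kinds of operations:*

- *At each time $t$ in a set $\mathcal T\subseteq\{1,\dots,T\}$, each node $i$ reads out $\theta_{i,t}$ and updates its state with $f_{i,t}$.*
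- *In a copy operation, each node $i$ takes the state of a node $\kappa(i)$, where $\Pr[\kappa(i)=j\mid\text{past}]=M_{ij}$ for a prescribed symmetric stochastic matrix $M$, which may vary between operations.*

*Consider also a single learner at a position $I$ that is initially uniform. It updates with $f_{I,t}$ at the times in $\mathcal T$. At each copy operation it moves according to $M$, independently of its seed. Then, at every stage, $I$ is uniform, and the law of the learner's state given $I=i$ is the law of the state at node $i$. Consequently,*

$$\frac1N\,\mathbb E\sum_{t\in\mathcal T}\sum_i\big(f_{i,t}(\theta_{i,t})-f_{i,t}(u_t)\big)\le R\tag{15}$$

*for all comparators of path length at most $P$. The expected movement in each update, averaged over the nodes, is at most $\nu$.*

*Proof.* We argue by induction over the operations. The claim holds initially. An update applies the same map to both laws.

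Let $\mu_j$ be the law of the state at node $j$ before a copy operation. Afterwards, the law at node $i$ is $\sum_jM_{ij}\mu_j$. The single learner is at $i$ with its state in a set $\mathcal S$ with probability $\frac1N\sum_jM_{ji}\mu_j(\mathcal S)$. Since $M$ is symmetric and stochastic, the claim is preserved.

Averages over the nodes are therefore expectations for the single learner. Given its path, this learner faces a fixed sequence of losses, so Definition 1 applies. Restricting the comparators to $\mathcal T$ does not increase their path length. Finally, $\mathbb Ef_{I,t}(u_t)=\frac1N\sum_if_{i,t}(u_t)$ because $I$ is uniform. ∎

The last lemma is a standard construction [17], which we include for completeness.

**Lemma 3.** *Every graph on $N$ nodes has random partitions $\mathcal P_0,\dots,\mathcal P_H$, each refining the next, such that $\mathcal P_0$ consists of singletons, every cluster of $\mathcal P_k$ induces a connected subgraph of radius at most $2^k$, and every edge is cut by $\mathcal P_k$ with probability at most $2\Lambda/2^k$.*

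*Proof.* We first partition a graph with at most $N$ nodes at one scale $n=2^k\le2T$. Let $q=\ln(2NT)/n$. If $q\ge1$, use singletons.

Otherwise, pick a remaining node and grow a ball around it in the remaining graph, stopping at each radius $0,1,\dots$ with probability $q$. Remove the ball and repeat. An edge is cut only if the growth stops at the moment when one of its endpoints first enters a ball. This has probability at most $q$.

Some radius exceeds $n$ with probability at most $Ne^{-qn}=1/(2T)\le1/n$. In that event, use singletons instead. In all cases, an edge is cut with probability at most $q+1/n=\Lambda/n$.

Construct $\mathcal P_H$ in this way. For $k=H-1,\dots,1$, obtain $\mathcal P_k$ by partitioning the subgraph induced by each cluster of $\mathcal P_{k+1}$. An edge is then cut by $\mathcal P_k$ with probability at most $\sum_{m\ge k}\Lambda/2^m\le2\Lambda/2^k$. For $k=0$ the bound is trivial. ∎
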